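# Limits of Coded Aperture Keyed Exposure Imaging under Lipschitz Optical Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coded aperture keyed exposure (CAKE) camera convolves a scene with a mask that changes during each exposure. We study videos in which a bounded image of bounded variation is carried by an unknown velocity field that is bounded and Lipschitz in space and time. With noiseless readings from $m$ detectors in $M$ exposures, the smallest worst-case $L^2$ error over all masks and decoders is
$$M^{-2}+(mM)^{-1/3},$$
up to constants and a factor $\log^8(2M)$. Independent random signs attain this rate, stably under bounded noise, with a nonconvex decoder. The first term persists with unlimited detectors and adaptive masks. A keyed shutter whose aperture is fixed during each exposure cannot do better than order $M^{-1}$. A static random sign mask in the image plane removes the first term.

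## I. Introduction

Compressive video cameras aim to resolve detail finer than their detector spacing and motion faster than their frame rate. Harmany, Marcia and Willett [1] proposed to do both by changing a coded aperture many times within each exposure. They proved a restricted isometry property (RIP) for the resulting CAKE measurements. In their experiments, the most accurate reconstructions were those that imposed an optical flow constraint.

Their theorem and their experiments concern different scenes. The theorem covers videos with few nonzero pixels, as do its later improvements [2]. A moving image can fill the field of view and have most of its energy at low spatial frequencies. Convolution never mixes frequencies, so each exposure reduces the history of a Fourier coefficient to a single complex number, however quickly the mask changes. This paper determines how much accuracy that restriction costs when the scene obeys optical flow.

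### A. Problem Formulation

A video is a real function $f$ on $[0,1]\times\mathbb T^2$, where $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, and its frames are denoted $f_t$. We write $\|f\|$ for the space-time $L^2$ norm and $\|f_t\|_p$ for the $L^p$ norm of a frame. The symbol $|\cdot|$ denotes the Euclidean norm, or the operator norm of a $2\times2$ matrix. The letters $c,C$ denote positive absolute constants.

The **optical flow class** $\mathcal F$ is the $L^2$ closure of the $C^1$ videos that satisfy
$$0\le f\le1,\qquad \|\nabla f_0\|_1\le1,\qquad \partial_tf+u\cdot\nabla f=0 \tag{1}$$
for some $C^1$ velocity field with $|u|,|\partial_tu|,|\nabla u|\le1$. Taking the closure admits sharp edges. The decoder knows neither $f_0$ nor $u$.

A CAKE system has exposures $T_j=[(j-1)/M,j/M)$, a detector set $Z\subset\mathbb T^2$, and a real mask $h\in L^2([0,1]\times\mathbb T^2)$. It records
$$(Af)_{j,z}=\int_{T_j}(h_t*f_t)(z)\,dt,\qquad 1\le j\le M,\quad z\in Z. \tag{2}$$
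For pixelated masks and a regular detector grid, this is the model of [1] applied to the voxel averages of $f$.

The **ambiguity** of a system is
$$\operatorname{amb}(A)=\sup\{\|f-\tilde f\|:\ f,\tilde f\in\mathcal F,\ Af=A\tilde f\}.$$
Every decoder has worst-case error at least $\operatorname{amb}(A)/2$. Returning any member of $\mathcal F$ that fits the data gives error at most $\operatorname{amb}(A)$. Let $\mathcal E(m,M)$ be the infimum of $\operatorname{amb}(A)$ over all systems (2) with $|Z|\le m$.

### B. Contributions

Our main result is
$$c\big(M^{-2}+(mM)^{-1/3}\big)\le\mathcal E(m,M)\le C\big(M^{-2}+(mM)^{-1/3}\big)\log^8(2M). \tag{3}$$
The upper bound uses the random binary masks of [1] at a suitable resolution. No redesign of the masks can therefore improve their worst-case error on $\mathcal F$ by more than a logarithmic factor. The same is true of adding detectors beyond $m=M^5$.

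We also isolate the role of each ingredient.

- *The changing aperture.* If the aperture is fixed during each exposure, the ambiguity is at least $cM^{-1}$ with a keyed shutter and at least $cM^{-1/2}$ with an open shutter.
- *The optical flow.* If only the spatial and temporal total variations are bounded, every CAKE system has ambiguity at least $c(M^{-1}+(mM)^{-1/4})$.
- *Shift invariance.* Any $mM$ linear measurements have ambiguity at least $c(mM)^{-1/3}$ on $\mathcal F$. CAKE preceded by a static random sign mask attains this up to logarithms, even with one exposure.

The upper bounds concern the information in the data. We do not give an efficient decoder.

### C. Organization of the Paper

Section II reviews earlier work. Section III states the lower bounds, Section IV the guarantee for random masks, and Section V the result for an image-plane mask. Section VI discusses the scope of the model, and Section VII concludes. The theorems are proved in the Appendix.

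## II. Background

### A. Coded Exposures and Motion Models

The flutter shutter [3] and motion-invariant photography [4] make certain uniform motion blurs invertible. Tendero, Morel and Rougé [5] analyzed the signal-to-noise ratio of these methods under uniform motion. Our lower bounds concern unknown motion and hold without noise.

Optical flow has been used for compressive reconstruction in [1], [6], [7]. Wakin [8] related the temporal bandwidth of a video to its spatial resolution and speed. Needell and Ward [9] proved near-optimal total variation guarantees in every dimension above one, without a motion model. We know of no earlier matching bounds for CAKE under unknown optical flow.

### B. Compressed Sensing with Random Convolutions

For $B$ frames of $n$ pixels, [1] obtains the RIP of order $s$ from $O(s^2\log(nB))$ detectors. Krahmer, Mendelson and Rauhut [2] showed that $O(s\log^2s\log^2n)$ samples of a random convolution suffice. For the related problem of sampled Fourier matrices, Burstein, Iosevich and Krause [10] recently obtained $O(s\log(2s)\log(2en/s))$.

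We use the chaos inequality behind [2]. For a set $\mathcal V$ of matrices, let $\mathcal N(\mathcal V,r)$ be the least number of operator-norm balls of radius $r$ that cover it. Put
$$J(\mathcal V)=\int_0^\infty\sqrt{\log\mathcal N(\mathcal V,r)}\,dr.$$

**Theorem 1** (Suprema of chaos processes; a special case of [2, Theorem 1.4 and (2.1)]). *There is $c_1>0$ with the following property. Let $\mathcal V=-\mathcal V$ satisfy $J(\mathcal V)\le c_1$, and suppose that $\|V\|_F\le1$ and $\|V\|_{\rm op}\le\Delta$ for all $V\in\mathcal V$. If $\xi$ is a vector of independent uniform signs, then with probability at least $1-2e^{-c_1/\Delta^2}$,*
$$\sup_{V\in\mathcal V}\big|\,|V\xi|^2-\|V\|_F^2\,\big|\le\tfrac12 .$$

## III. Limits for Arbitrary Masks

Let $\mathcal G$ be the closure of the $C^1$ videos with $0\le f\le1$ and $\|\nabla f_t\|_1,\|\partial_tf_t\|_1\le3$ for all $t$. It contains $\mathcal F$, by (7) below. It models total variation and frame-difference priors that make no use of motion.

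**Theorem 2** (Indistinguishable videos).

*(a) Every continuous linear map $A:L^2\to\mathbb R^\nu$ has $\operatorname{amb}(A)\ge c\nu^{-1/3}$.*

*(b) Every system (2) has $\operatorname{amb}(A)\ge cM^{-2}$. This holds even if $Z=\mathbb T^2$ and the masks in each exposure are chosen from the earlier readings.*

*(c) If $h_t=\sigma(t)h^{(j)}$ on each $T_j$, for a scalar shutter code $\sigma$, then $\operatorname{amb}(A)\ge cM^{-1}$. If $\sigma$ is constant, then $\operatorname{amb}(A)\ge cM^{-1/2}$. Both bounds hold for every $Z$.*

*(d) With $\mathcal G$ in place of $\mathcal F$, every system (2) with $m$ detectors has ambiguity at least $c(M^{-1}+(mM)^{-1/4})$.*

The proof is in Appendix A. The videos in (a) consist of small, well-separated particles that oscillate independently. Those in (b) consist of one sinusoidal grating that is shaken slightly during each exposure.

## IV. Random Binary Masks

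Let $Z=(m_1^{-1}\mathbb Z/\mathbb Z)^2$, so that $m=m_1^2$. Divide space into $n=n_1^2$ square pixels and time into $N$ equal slots, where $m_1$ divides $n_1$ and $M$ divides $N$. A voxel is the product of a slot and a pixel. Give $h$ an independent uniform value $\pm\sqrt{nN/m}$ on each voxel, and put $\Lambda=\log(nN)$.

**Theorem 3** (CAKE sensing under optical flow). *There is an absolute constant $C_1$ with the following property. Let $0<\eta\le1/16$ and $n_1,N\ge\eta^{-2}$, and suppose that*
$$M\ge C_1\eta^{-1/2}\Lambda^4,\qquad mM\ge C_1\eta^{-2}\sqrt{n_1}\,\Lambda^5. \tag{4}$$
*Then, with probability at least $1-1/(nN)$, all $f,\tilde f\in\mathcal F$ satisfy*
$$\Big|\,|A(f-\tilde f)|^2-\|f-\tilde f\|^2\Big|\le\tfrac12\|f-\tilde f\|^2+C\eta^2. \tag{5}$$

In particular, suppose that the data $y$ satisfy $|y-Af|\le\epsilon_0$. Then every $\hat f\in\mathcal F$ with $|y-A\hat f|\le\epsilon_0$ obeys $\|\hat f-f\|\le3\epsilon_0+C\eta$.

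The proof is in Appendix B. Its main difficulty is at low frequencies, which are observed only once per exposure. The camera could miss a difference between two videos that appeared only briefly. We exclude such differences by observing that, on a space-time cell of side $L$, both flows are nearly translations, and translations commute. This gives an identity that expresses the difference through its own time averages, up to a remainder of mass $O(L^2)$. That remainder accounts for the term $M^{-2}$.

**Corollary 1.** *The bounds (3) hold for all $m,M\ge1$.*

*Proof.* The lower bound follows from Theorem 2(a) and (b).

For the upper bound, put $r=M^{-2}+(mM)^{-1/3}$ and $\eta=C_2r\log^8(2M)$, with $C_2$ large. The ambiguity never exceeds one, so we may assume $\eta\le1/16$. Use a grid of side $m_1=\lfloor\min(m,M^5)^{1/2}\rfloor$. It gives $\nu=m_1^2M$ measurements, and $r\ge c\nu^{-1/3}$.

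Choose the smallest admissible $n_1$ and $N$. Then $\sqrt{n_1}\le\eta^{-1}+\nu^{1/4}$. Since $\eta\ge M^{-2}$, we also have $\Lambda\le C\log(2M)$, with $C$ independent of $C_2$. Finally,
$$M\sqrt\eta\ge\sqrt{C_2}\log^4(2M),\qquad \nu\eta^3\ge cC_2^3\log^{24}(2M),\qquad \nu\eta^2\ge cC_2^2\nu^{1/3}\log^{16}(2M).$$
Thus (4) holds for this grid when $C_2$ is large, and (5) gives $\operatorname{amb}(A)\le C\eta$. ∎

## V. A Static Image-Plane Mask

Theorem 2(b) relies on the shift invariance of the optics. To break it, let $\zeta(x)$ take an independent uniform sign on each pixel, independently of $h$, and record $A(\zeta f)$. Image-plane coding of video appears in [11], and random signs before a convolution appear in [2], [12].

**Theorem 4** (CAKE with an image-plane mask). *In Theorem 3, replace (4) by the single condition $mM\ge C_1\eta^{-2}\sqrt{n_1}\,\Lambda^6$. Then the same conclusion holds for the map $f\mapsto A(\zeta f)$, for every $M\ge1$.*

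The proof is in Appendix C. With the smallest admissible $n_1$ and $N$, the ambiguity is $O((mM)^{-1/3}\log^2(2mM))$. By Theorem 2(a), this is optimal among all linear measurements, up to the logarithm.

## VI. Practical Considerations

**Nonnegative masks.** Adding a constant to $h$ makes it nonnegative. It also adds a multiple of the total flux to each reading, which one extra uncoded detector can measure. We do not analyze photon noise or a physical realization of the signed mask $\zeta$.

**Readout.** Theorems 3 and 4 assume point sampling, as does the RIP theorem of [1]. Parts (b) and (c) of Theorem 2 produce identical images on the whole focal plane. They therefore also cover integrating pixels and random demodulation of the exposed image.

**Reconstruction.** The class $\mathcal F$ is not convex. Our guarantee applies to any member of $\mathcal F$ that fits the data. It does not analyze the two-stage algorithm of [1], which estimates the flow from a dual-scale preview.

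## VII. Conclusions

On $\mathcal F$, accuracy $\eta$ requires order $\eta^{-1/2}$ exposures and order $\eta^{-3}$ measurements in total, whatever the CAKE masks. Random binary masks meet both requirements up to logarithms. The exact logarithmic factors and an efficient decoder attaining (3) remain open.

## Appendix

### A. Proof of the Lower Bounds

The use of the Borsuk–Ulam theorem below follows the theory of nonlinear widths [13].

**Lemma 1.** *Let $R\ge2\nu$, and let $\Phi:[-1,1]^R\to\mathbb R^\nu$ be continuous. There is $\theta$ with $\Phi(\theta)=\Phi(-\theta)$ that has at least $R/2$ coordinates of modulus one.*

*Proof.* Regard a point $s$ of the sphere $S^\nu$ as the coefficient vector of a nonzero polynomial of degree at most $\nu$. It is nonzero at $R-\nu$ or more of the points $1,\dots,R$. By compactness, there is $\delta>0$ such that every $s$ satisfies $|s(i)|\ge\delta$ at $R-\nu$ or more of these points. Let $\theta_i(s)$ be $s(i)/\delta$ clipped to $[-1,1]$. This map is odd and continuous. Apply the Borsuk–Ulam theorem to $s\mapsto\Phi(\theta(s))$. ∎

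*Proof of Theorem 2.* Fix a smooth $\beta:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[1/4,3/4]$. For $\theta\in[-1,1]^Q$, put
$$\gamma_\theta(t)=\sum_{i=1}^Q\theta_i\beta(Qt-i+1).$$
Then $|\gamma_\theta|\le1$, $|\dot\gamma_\theta|\le CQ$ and $|\ddot\gamma_\theta|\le CQ^2$. Each coordinate of modulus one makes $|\gamma_\theta|=1$ on an interval of length $1/(2Q)$. Let $c_0$ be a sufficiently small constant.

(a) Take $Q=q=\lceil(2\nu)^{1/3}\rceil$ and $\ell=c_0q^{-2}$. Let $x^1,\dots,x^{q^2}$ be the centers of the squares in a $q\times q$ partition of $\mathbb T^2$. Fix a smooth $p:\mathbb R^2\to[0,1]$ that equals one for $|x|\le1/4$ and vanishes for $|x|\ge1/3$. For $\theta=(\theta^i)\in[-1,1]^{q^2Q}$ and $e_1=(1,0)$, define
$$f^\theta_t(x)=\sum_i p\Big(\frac{x-x^i}{\ell}-\gamma_{\theta^i}(t)e_1\Big),\qquad u(t,x)=\ell\sum_i\dot\gamma_{\theta^i}(t)\,p\big(q(x-x^i)\big)e_1 .$$
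Particle $i$ stays within $1/(4q)$ of $x^i$, where $u$ is spatially constant. Hence the transport equation holds. Moreover,
$$\|\nabla f^\theta_t\|_1\le Cq^2\ell,\qquad |u|\le C\ell Q,\qquad |\partial_tu|\le C\ell Q^2,\qquad |\nabla u|\le C\ell Qq,$$
so $f^\theta\in\mathcal F$.

Apply Lemma 1 to $\theta\mapsto Af^\theta$. Whenever $|\gamma_{\theta^i}(t)|=1$, the $i$th particles of $f^\theta$ and $f^{-\theta}$ are disjoint. Thus two videos with the same data satisfy
$$\|f^\theta-f^{-\theta}\|^2\ge\frac{q^2Q}{2}\cdot\frac{c\ell^2}{2Q}\ge cq^{-2}.$$

(b) Take $Q=4M$, $\ell=c_0M^{-2}$ and
$$f_t^\theta(x)=\tfrac12+c_0\cos2\pi\big(x_1-\ell\gamma_\theta(t)\big).$$
This video lies in $\mathcal F$, with $u=\ell\dot\gamma_\theta e_1$. The image recorded in exposure $j$ depends on $\theta$ only through the complex number
$$\int_{T_j}\hat h_t(e_1)e^{-2\pi i\ell\gamma_\theta(t)}\,dt,$$
which is a continuous function of the four coordinates belonging to that exposure.

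Choose these coordinates by Lemma 1 with $\nu=2$, one exposure at a time. The earlier readings of $f^\theta$ and $f^{-\theta}$ agree, so an adaptive camera selects the same masks for both. In the end, $|\gamma_\theta|=1$ on a set of measure at least $1/4$. On that set,
$$\|f_t^\theta-f_t^{-\theta}\|_2=\sqrt2\,c_0\sin(2\pi\ell)\ge cM^{-2}.$$

(c) Keep $Q$ and $\ell$ from (b), take $K=M^2$, and for $0\le x_2<1$ put
$$f_t^\theta(x)=\tfrac12+c_0\beta(Kx_2)\cos2\pi K\big(x_1-\ell\gamma_\theta(t)\big).$$
Its gradient is at most $Cc_0K$ and is supported on an area $1/K$, so $f^\theta\in\mathcal F$. Exposure $j$ depends on $\theta$ only through $\int_{T_j}\sigma(t)e^{-2\pi iK\ell\gamma_\theta(t)}dt$. Since $K\ell=c_0$, the argument of (b) gives indistinguishable videos at distance at least $cK^{-1/2}=cM^{-1}$.

If $\sigma$ is constant, take $K=M$ and replace $\ell\gamma_\theta(t)$ by $t$. This video averages to $1/2$ over each exposure. Its distance from the constant video $1/2$ is at least $cM^{-1/2}$.

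(d) Repeat (a) with $q=\lceil(2mM)^{1/4}\rceil$ and $Q=q^2$, and repeat (b) with $\ell=c_0/M$. In both cases $|u|\le1$ and $\|\nabla f_t\|_1\le1$ still hold, so the videos lie in $\mathcal G$. Their distances are at least $c/q$ and $c/M$, respectively. ∎

### B. Proof of the Guarantee for Random Masks

By continuity, it suffices to treat $C^1$ videos satisfying (1).

**Transport estimates.** Let $X_t$ be the flow of $u$, with $X_0$ the identity. Then $|\dot X_t|\le1$ and $|\ddot X_t|\le2$. Grönwall's inequality gives $|DX_t|,|\partial_tDX_t|\le3$.

Put $Y_t=(\det DX_t)(DX_t)^{-\top}$. In two dimensions, $Y_t$ is the conjugate of $DX_t$ by a quarter turn, so it obeys the same bounds. Differentiating $f_t\circ X_t=f_0$ gives
$$(\det DX_t)\,(\nabla f_t)\circ X_t=Y_t\nabla f_0,\qquad |Y_t|,|\partial_tY_t|\le3. \tag{6}$$
Consequently
$$\|\partial_tf_t\|_1\le\|\nabla f_t\|_1\le3. \tag{7}$$
Let $E$ denote averaging over voxels. Since $|f-Ef|\le1$, the $L^1$ Poincaré inequality yields
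$$\|f-Ef\|^2\le\iint|f-Ef|\le C(n_1^{-1}+N^{-1})\le C\eta^2. \tag{8}$$

**The matrices.** For an integrable video $a$, write $Aa=V_a\xi$, where $\xi$ lists the signs of the mask. Row $(j,z)$ of $V_a$ lists the coordinates of
$$m^{-1/2}1_{T_j}(t)\,(Ea)(t,z-x)$$
in the orthonormal voxel basis. Hence $\|V_a\|_F=\|Ea\|$.

For $\omega\in(\mathbb Z/m_1\mathbb Z)^2$, let $\Pi_\omega$ project a frame onto the frequencies $k\equiv\omega\pmod{m_1}$. Explicitly,
$$\Pi_\omega G=\frac1m\sum_{z\in Z}e^{2\pi i\omega\cdot z}G(\cdot-z).$$
Let $E_0$ denote averaging over pixels, and define the seminorm $[G]=\max_\omega\|\Pi_\omega E_0G\|_2$.

**Lemma 2.** *We have $\|V_a\|_{\rm op}\le M^{-1/2}\sup_t[a_t]$. Every integrable frame satisfies $[G]\le(n_1/m_1)\|G\|_1$. If $G$ has spectrum in $\{|k|\le K\}$ with $K\ge m_1$, then*
$$[G]\le3\,\frac{\min(K,n_1)}{m_1}\,\|G\|_1. \tag{9}$$

*Proof.* For coefficients $(b_z)$, put $\hat b(\omega)=\sum_zb_ze^{2\pi i\omega\cdot z}$. Parseval's identity gives
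$$\Big\|\sum_zb_z(E_0G)(z-\cdot)\Big\|_2^2=\sum_\omega|\hat b(\omega)|^2\|\Pi_\omega E_0G\|_2^2\le m|b|^2[G]^2 .$$
The matrix $V_a$ is block diagonal over exposures, and each $(Ea)_t$ is an average of frames $E_0a_s$. Integrating over an exposure proves the first claim.

The $Z$-translates of a pixel $p$ are disjoint, so
$$\|\Pi_\omega1_p\|_2=(mn)^{-1/2}. \tag{10}$$
The pixel values of $E_0G$ have absolute sum at most $n\|G\|_1$. This proves the second claim.

Finally, $E_0$ is a contraction that commutes with $\Pi_\omega$. Each residue class contains at most $(3K/m_1)^2$ frequencies with $|k|\le K$, and $|\hat G(k)|\le\|G\|_1$. Together with the second claim, this proves (9). ∎

For a family $\mathcal A$ of videos, let $\operatorname{hull}\mathcal A$ be the closed absolutely convex hull of $\{V_a:a\in\mathcal A\}$. For $H\ge1$, call $\mathcal A$ a **$(\rho,H)$-family** if $\|V_a\|_{\rm op}\le\rho$ on $\mathcal A$ and
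$$\log\mathcal N(\{V_a:a\in\mathcal A\},\epsilon\rho)\le H/\epsilon\qquad(0<\epsilon\le1).$$
The next lemma is a variant of known bounds for convex hulls, obtained by Maurey's sampling method [14], [15].

**Lemma 3.** *A $(\rho,H)$-family satisfies $J(\operatorname{hull}\mathcal A)\le C\rho\sqrt H\,\Lambda^{3/2}$.*

*Proof.* Fix $0<\epsilon<1$. Take nets of radii $2^{-i}\rho$ for $0\le i\le\lceil\log_2(1/\epsilon)\rceil$, the first being $\{0\}$. Let $\mathcal B_i$ consist of the differences between the level-$i$ and level-$(i-1)$ approximations of the matrices $V_a$. Its members have norm at most $3\cdot2^{-i}\rho$, and $\log|\mathcal B_i|\le2^{i+1}H$. Every point of the hull is within $\epsilon\rho$ of a sum $\sum_{i\ge1}B_i$, where $B_i$ is the mean of a random element of $\pm\mathcal B_i$.

Replace $B_i$ by the average of $k_i=\lceil\Lambda\epsilon^{-2}2^{-3i/2}\rceil$ independent copies of that element. The matrices have at most $nN$ rows and columns. The matrix Hoeffding inequality [16] therefore bounds the expected error by
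$$C\,2^{-i}\rho\sqrt{\Lambda/k_i}\le C\,2^{-i/4}\epsilon\rho.$$
Summing over $i$, some outcome has total error at most $C\epsilon\rho$. The logarithm of the number of outcomes is at most $\sum_ik_i\log(2|\mathcal B_i|)\le CH\Lambda\epsilon^{-2}$. After rescaling $\epsilon$,
$$\log\mathcal N(\operatorname{hull}\mathcal A,\epsilon\rho)\le CH\Lambda\epsilon^{-2}.$$
Integrate the square root of this bound over $(nN)^{-2}\le\epsilon\le1$. For smaller $\epsilon$, use the volume bound $(nN)^2\log(3/\epsilon)$, which contributes $O(\rho)$ to $J$. ∎

**Windows and frequency bands.** By (4), we can partition $[0,1]$ into intervals that are unions of exposures and have lengths in $[\sqrt\eta/2,2\sqrt\eta]$. Fix one such window $I$, with left endpoint $t_0$ and length $L$. Then $L\le1/2$ and $L\sqrt{n_1}\ge n_1^{1/4}/2\ge1$.

Fix a smooth even $\varphi:\mathbb R^2\to[0,1]$ that equals one on the disc of radius $1/2$ and vanishes outside the open unit disc. Define kernels on $\mathbb T^2$ by
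$$\hat\phi_K(k)=\varphi(k/K),\qquad \hat\psi_K(k)=\big(\varphi(k/K)-\varphi(2k/K)\big)\frac{k}{2\pi i|k|^2},$$
with $\hat\psi_K(0)=0$. These are periodizations of rescaled Schwartz functions, so
$$\|\phi_K\|_1\le C,\qquad\|\psi_K\|_1\le C/K,\qquad\|\nabla\psi_K\|_1\le C .$$
Put $\phi=\phi_{m_1}$ and $\Psi=\sum_K\psi_K$, summed over $K=2m_1,4m_1,\dots$. Telescoping gives
$$f_t=\phi*f_t+\Psi*\nabla f_t,$$
where the last convolution includes a dot product.

**Lemma 4** (High frequencies). *There is a $(C\Lambda(mM)^{-1/2},\,CL\sqrt{n_1})$-family $\mathcal A_{\rm hi}$ such that $V_{1_I\Psi*\nabla f}\in\operatorname{hull}\mathcal A_{\rm hi}$ for every $f$ satisfying (1).*

*Proof.* Let $\mathcal A_{\rm hi}$ consist of the videos
$$a(t,x)=1_I(t)\,b(t)\cdot\Psi(x-\gamma(t)),$$
where $b,\gamma:I\to\mathbb R^2$ satisfy
$$|b|,|\dot b|\le3,\qquad \gamma(t_0)\in[0,1]^2,\qquad |\dot\gamma|\le1,\qquad |\ddot\gamma|\le2.$$
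By (6) and a change of variables,
$$(\Psi*\nabla f_t)(x)=\int\Psi(x-X_t(y))\cdot Y_t(y)\nabla f_0(y)\,dy .$$
On $I$, this is an integral of members of $\mathcal A_{\rm hi}$ against the measure $|\nabla f_0(y)|\,dy$, whose mass is at most one. This proves the inclusion.

Apply (9) to each band. It gives
$$\|V_a\|_{\rm op}\le \frac C{\sqrt{mM}}\sum_K\min(1,n_1/K)\le \frac{C\Lambda}{\sqrt{mM}}.$$
For two members of the family it gives
$$\begin{aligned}\|V_a-V_{a'}\|_{\rm op}&\le\frac C{\sqrt{mM}}\sum_K\min(1,n_1/K)\Big(\|b-b'\|_\infty+\min(1,K\|\gamma-\gamma'\|_\infty)\Big)\\&\le\frac C{\sqrt{mM}}\Big(\Lambda\|b-b'\|_\infty+\sqrt{n_1\|\gamma-\gamma'\|_\infty}\Big),\end{aligned}$$
where we used $\min(1,x)\le\sqrt x$. It therefore suffices to approximate $b$ within $\epsilon$ and $\gamma$ within $\delta=\epsilon^2/n_1$.

On $[0,1]$, the functions whose derivatives through order $r\in\{1,2\}$ are bounded by one have a uniform $\delta$-net of logarithmic size $O(\delta^{-1/r})$ [17]. The amplitudes $b$ thus contribute $C/\epsilon$ to the logarithm of the covering number. The initial position and velocity of $\gamma$ contribute $C\log(2/\delta)$. The rest of $\gamma$, rescaled from $I$ to $[0,1]$, has $C^2$ norm $O(L^2)$ and contributes $CL/\sqrt\delta$. The total is
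$$C\big(\epsilon^{-1}+\log(2n_1/\epsilon^2)+L\sqrt{n_1}/\epsilon\big)\le CL\sqrt{n_1}/\epsilon,$$
because $L\sqrt{n_1}\ge n_1^{1/4}/2$. ∎

The next lemma is the key step. Its family does not depend on either flow, and the mass it requires decreases with the distance between the two videos.

**Lemma 5** (Low frequencies). *There is a $(CM^{-1/2},C\Lambda)$-family $\mathcal A_{\rm lo}$ such that, whenever $f,\tilde f$ satisfy (1) and $g=f-\tilde f$,*
$$V_{1_I\phi*g}\in C\big(L^{-1/2}\|1_Ig\|+L^2\big)\operatorname{hull}\mathcal A_{\rm lo}.$$

*Proof.* Let $(\chi_i)$ be the partition of unity by product tent functions on the grid of mesh $1/\lceil1/L\rceil$, with centers $x^i$. Each $\chi_i$ is $C/L$-Lipschitz. Let $U_i$ be the $L$-neighborhood of its support. The sets $U_i$ have diameter $O(L)$ and bounded overlap.

Fix $i$ and freeze the two velocities at $v=u(t_0,x^i)$ and $\tilde v=\tilde u(t_0,x^i)$. Write $D_v=\partial_t+v\cdot\nabla$. By (1), $D_vf=(v-u)\cdot\nabla f$, so
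$$|D_vf|\le CL|\nabla f|,\qquad|D_{\tilde v}\tilde f|\le CL|\nabla\tilde f|\qquad\text{on }I\times U_i. \tag{11}$$

Let $I'$ be one half of $I$. Put $\tau=L/4$ for the first half and $\tau=-L/4$ for the second. Consider the averages
$$G\longmapsto\int_0^1w(\alpha)\,G(t+\alpha\tau,\,x+\alpha\tau v)\,d\alpha . \tag{12}$$
Call this operator $P_v$ when $w=1$, and $W_v$ when $w=1-\alpha$. The fundamental theorem of calculus gives $1-P_v=-\tau W_vD_v$. All the operators (12) are averages of translations, so they commute. Now apply the identity
$$1=P_v(1-P_{\tilde v})+P_{\tilde v}+(1-P_v)(1-P_{\tilde v})$$
to $g=f-\tilde f$. We obtain
$$g=P_v(1-P_{\tilde v})g+P_{\tilde v}g-\tau W_v(1-P_{\tilde v})D_vf+\tau W_{\tilde v}(1-P_v)D_{\tilde v}\tilde f . \tag{13}$$
On $I'\times\operatorname{supp}\chi_i$, this formula uses only values in $I\times U_i$.

Each of the four terms in (13) has the form (12), for a velocity $v^*\in\{v,\tilde v\}$ and a function $G$. Let $\Omega$ be the set of points at which $G$ is evaluated as $(t,x)$ ranges over $I'\times\operatorname{supp}\chi_i$. By (11),
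$$\int_\Omega|G|\le C\int_{I\times U_i}\big(|g|+L^2|\nabla f|+L^2|\nabla\tilde f|\big). \tag{14}$$

Multiply the term by $1_{I'}\chi_i$ and convolve it with $\phi$ in space. Extending $w$ by zero outside $[0,1]$ and changing variables, we obtain
$$\frac1{|\tau|}\int_\Omega G(s,y)\,a_{s,y,v^*}\,ds\,dy,$$
where
$$a_{s,y,v^*}(t,x)=1_{I'}(t)\,w\Big(\frac{s-t}\tau\Big)\,\chi_i\big(y+(t-s)v^*\big)\,\phi\big(x-y-(t-s)v^*\big).$$
Let $\mathcal A_{\rm lo}$ contain these videos for all $s\in I$, $y\in\mathbb T^2$ and $|v^*|\le1$, and for all choices of $i$, $I'$ and $w$.

Sum over the four terms, the two halves and all $i$. By (14), (7) and bounded overlap, $1_I\phi*g$ is a signed superposition of members of $\mathcal A_{\rm lo}$ with total mass at most
$$\frac CL\Big(\int_{I\times\mathbb T^2}|g|+L^3\Big)\le C\big(L^{-1/2}\|1_Ig\|+L^2\big).$$

It remains to check the parameters of the family. Each frame of $a_{s,y,v^*}$ has $L^1$ norm at most $C$ and spectrum in $\{|k|\le m_1\}$. Lemma 2 gives $\|V_a\|_{\rm op}\le CM^{-1/2}$.

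We also have $|\phi|+|\nabla\phi|\le Cm_1^3$. Changing $(s,y,v^*)$ by at most $\delta\le1$ therefore changes $a$ by at most $Cm_1^3L^{-1}\sqrt\delta$ in $L^2$, where the square root allows for the jumps of $w$. The same bound holds for $V_a$ in Frobenius norm, and hence in operator norm. There are five bounded real parameters and $O(L^{-2})$ discrete choices. Since $m_1$, $M$ and $1/L$ are at most $nN$, the logarithm of the covering number at radius $\epsilon M^{-1/2}$ is at most $C\log(nN/\epsilon)\le C\Lambda/\epsilon$. ∎

*Proof of Theorem 3.* For a difference $g=f-\tilde f$, put
$$r_I(g)^2=\|1_Ig\|^2+\eta^2L,$$
and let $\mathcal V_I$ be the set of all matrices $V_{1_Ig}/r_I(g)$. This set is symmetric, and its members have Frobenius norm at most one. Since $L^2\le4\eta$, Lemmas 4 and 5 give
$$\mathcal V_I\subset\frac C{\sqrt L}\operatorname{hull}\mathcal A_{\rm lo}+\frac2{\eta\sqrt L}\operatorname{hull}\mathcal A_{\rm hi}.$$
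Adding nets shows that $J(\mathcal V+\mathcal V')\le2J(\mathcal V)+2J(\mathcal V')$. By Lemma 3 and (4),
$$J(\mathcal V_I)\le\frac{C\Lambda^2}{\sqrt{ML}}+\frac{C\Lambda^{5/2}n_1^{1/4}}{\eta\sqrt{mM}}\le\frac C{\sqrt{C_1}} .$$
The same inclusion bounds the operator norms in $\mathcal V_I$ by $\Delta=CC_1^{-1/2}\Lambda^{-3/2}$.

Take $C_1$ large, and apply Theorem 1 to each of the at most $N$ windows. The total failure probability is at most $2Ne^{-cC_1\Lambda^3}\le1/(2nN)$. Outside this event, every window and every $g$ satisfy
$$\big|\,|A(1_Ig)|^2-\|1_IEg\|^2\big|\le\tfrac12r_I(g)^2 .$$
Different windows occupy different exposures, so summing gives
$$\big|\,|Ag|^2-\|Eg\|^2\big|\le\tfrac12(\|g\|^2+\eta^2).$$
By (8), $0\le\|g\|^2-\|Eg\|^2=\|g-Eg\|^2\le C\eta^2$. This proves (5). ∎

### C. Proof of the Guarantee with an Image-Plane Mask

*Proof of Theorem 4.* We first extend (9) to low frequencies. We claim that, with probability at least $1-1/(2nN)$,
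$$[\zeta G]\le C\sqrt\Lambda\,\frac{\min(K,n_1)}{m_1}\,\|G\|_1 \tag{15}$$
for all $K=1,2,4,\dots$ and all $G$ with spectrum in $\{|k|\le K\}$. For $K\ge n_1$, this follows from the second claim of Lemma 2.

For a fixed frame $G$, the function $\Pi_\omega E_0(\zeta G)$ is a sum of vectors with independent signs. By (10), their squared norms sum to at most $\|G\|_2^2/m$. Hoeffding's inequality in Hilbert space [18] gives
$$\Pr\big(\|\Pi_\omega E_0(\zeta G)\|_2>\lambda\|G\|_2/m_1\big)\le2e^{-\lambda^2/2}.$$
Apply this with $\lambda=C\sqrt\Lambda$ and $G=\phi_{2K}(\cdot-y)$, whose $L^2$ norm is at most $CK$. Take a union bound over $\omega$, dyadic $K<n_1$, and $y$ in a grid of mesh $n_1^{-2}$.

Moving $y$ to the nearest grid point changes this frame by at most $CK^2/n_1^2\le CK/m_1$ in $L^2$. Thus $[\zeta\phi_{2K}(\cdot-y)]\le C\sqrt\Lambda K/m_1$ for every $y$. Any $G$ with spectrum in $\{|k|\le K\}$ equals $\phi_{2K}*G$, and (15) follows.

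Condition on such a $\zeta$. Since $\|V_{\zeta a}\|_F=\|Ea\|$, we may work with $V_{\zeta a}$ in place of $V_a$. Use the single window $I=[0,1]$, and sum $\Psi$ over $K=2,4,\dots$. Then
$$f_t=\mu(t)+\Psi*\nabla f_t,$$
where $\mu(t)$ is the mean of $f_t$. By (7), $\mu$ is a $3$-Lipschitz function with values in $[0,1]$.

Repeat the proof of Lemma 4 with (15) in place of (9), and adjoin all such functions $\mu$ to the family. Their matrices have norm at most $C\sqrt{\Lambda/(mM)}\,\|\mu\|_\infty$, and they add $C/\epsilon$ to the logarithm of the covering number. The result is a $(C\Lambda^{3/2}(mM)^{-1/2},\,C\sqrt{n_1})$-family $\mathcal A$ such that $V_{\zeta g}\in4\operatorname{hull}\mathcal A$ for every difference $g$.

By Lemma 3, the set of matrices $V_{\zeta g}/(\|g\|^2+\eta^2)^{1/2}$ has
$$J\le\frac{C\Lambda^3n_1^{1/4}}{\eta\sqrt{mM}}\le\frac C{\sqrt{C_1}},$$
and its operator norms are at most $CC_1^{-1/2}\Lambda^{-3/2}$. Theorem 1 and (8) finish the proof as before. ∎
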